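\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round,semicolon]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,tcolorbox}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\sN}{\mathsf N}
\newcommand{\sP}{\mathsf P}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\se}{\mathsf e}
\newcommand{\tr}{\operatorname{tr}}

\title{\bf The Gradient Complexity of Data Augmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

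\begin{document}
\maketitle

\begin{abstract}
We determine how many gradient evaluations are needed to find an $\epsilon$-stationary point of a smooth nonconvex loss averaged over a finite group $G$. When the gradients belong to an invariant reproducing kernel Hilbert space (RKHS), sparse one-shot augmentation uses $\mathcal O(\epsilon^{-4}\log|G|)$ evaluations and variance reduction uses $\mathcal O(\epsilon^{-3})$. Under the same assumptions, with the kernel known, we prove that the optimal rate is $\Theta(\epsilon^{-5/2})$. If smoothness also holds in the RKHS norm, then $\widetilde{\mathcal O}(\epsilon^{-2})$ evaluations suffice, which is the rate of training without augmentation. Our main theorem goes beyond these worst cases. For every finite group and every invariant scalar kernel, it gives the minimax complexity over all randomized algorithms, up to a squared logarithm, in terms of the number of weighted transformations needed to reproduce a single group average. The proof rests on a duality: its two sides supply the augmentation rules of the algorithm and the noise of the hard instance.
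\end{abstract}

\section{Introduction}

Let a finite group $G$ act on a data domain $\mathcal X$, and let $x_1,\dots,x_n\in\mathcal X$ be samples with losses $\ell_i$. Training with full data augmentation means minimizing, over $\theta\in\R^p$,
\begin{equation}
F(\theta)\coloneqq\frac1{|G|}\sum_{g\in G}r_g(\theta),
\qquad
r_g(\theta)\coloneqq\frac1n\sum_{i=1}^n\ell_i(g\cdot x_i;\theta).
\end{equation}
Without augmentation, gradient descent reaches gradient norm $\epsilon$ after $\mathcal O(\epsilon^{-2})$ gradient evaluations. An exact gradient of $F$ costs $|G|$ times as much as an unaugmented one, and $|G|$ is often exponential in the dimension of the data.

\paragraph{One-shot augmentation.}
\citet{TW} assume that the gradients, as functions of the input, lie in a ball of an invariant RKHS. They prove that $\mathcal O(\epsilon^{-2}\log|G|)$ random transformations, drawn once, approximate $\nabla F$ uniformly in $\theta$. Their measure of cost is the number of transformations drawn, which they distinguish from the number of gradients computed. Since their method revisits the whole sample at each step, it computes $\mathcal O(\epsilon^{-4}\log|G|)$ gradients. This is no fewer than stochastic gradient descent (SGD).

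\paragraph{Variance reduction.}
One can also ignore the structure and treat $g$ as noise. Recursive gradient estimators then use $\mathcal O(\min\{\epsilon^{-3},\,|G|+\sqrt{|G|}\,\epsilon^{-2}\})$ evaluations \citep{SPIDER,PAGE}, and these rates are optimal for general stochastic and finite-sum problems \citep{ACDFSW,PTJ}. Neither approach turns the RKHS structure into a computational saving, which leaves the following question.
\begin{tcolorbox}
\centering\emph{For a given group and a given kernel, how many gradient evaluations does it take to optimize the fully augmented objective?}
\end{tcolorbox}

\paragraph{Main result.}
Suppose the parameter moves a distance $\rho$. The resulting change in $\nabla r_g$ is a function of $g$. Let $\sN(\epsilon,\rho)$ be the number of weighted transformations needed to reproduce the average of such a function to accuracy $\epsilon$, when they may be chosen \emph{after} seeing the function. For smoothness $L$ and initial gap $\Delta$, we prove that the minimax number of gradient evaluations is
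\begin{equation}
\widetilde\Theta\left(\sN(\epsilon,\infty)+\frac{\Delta}{\epsilon}\,\sup_{\rho\ge\epsilon/L}\frac{\sN(\epsilon,\rho)}{\rho}\right)
\end{equation}
for every finite group and every invariant scalar kernel. The first term pays for one gradient. In the second, $\Delta/\epsilon$ is the length of a descent path, and the supremum is the cost per unit length of keeping the gradient up to date.

\begin{table}[t]
\centering\small
\caption{Gradient evaluations needed for $\epsilon$-stationarity on large groups, under the assumptions of \citet{TW}. Only the last row adds a smoothness assumption.}
\label{tab}
\begin{tabular}{llc}
\toprule
Method or result & Kernel & Evaluations\\
\midrule
One-shot GD \citep{TW} & not used & $\mathcal O(\epsilon^{-4}\log|G|)$\\
SGD \citep{GL} & not used & $\mathcal O(\epsilon^{-4})$\\
SPIDER \citep{SPIDER} & not used & $\mathcal O(\epsilon^{-3})$\\
\midrule
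Theorem~\ref{thm:unknown}(b) & unknown, matrix-valued & $\Omega(\epsilon^{-3})$\\
Theorem~\ref{thm:unknown}(a) & unknown, scalar & $\mathcal O(\epsilon^{-5/2}\log^{1/4}|G|)$\\
Theorem~\ref{thm:rate} & known & $\Theta(\epsilon^{-5/2})$\\
Theorem~\ref{thm:free} (RKHS smoothness) & known & $\mathcal O(\epsilon^{-2}\log^{3/2}(1/\epsilon))$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}
\begin{itemize}
\item We characterize the gradient complexity for each group and each invariant scalar kernel (Theorem~\ref{thm:main}). We evaluate it up to constants for Sobolev kernels under translations and for polynomial kernels under sign flips.
\item Under the assumptions of \citet{TW}, we prove that the optimal rate with a known kernel is $\epsilon^{-5/2}$. The bounds have no logarithmic factors, and the upper bound does not depend on $|G|$.
\item We show that smoothness in the RKHS norm restores the unaugmented rate, up to logarithms, and we identify when knowledge of the kernel is needed (Table~\ref{tab}).
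\end{itemize}

\subsection{Related Work}

Sparse group averages are studied from the approximation and statistical viewpoints by \citet{TW2} and \citet{TWJ}. \citet{LMD} analyze SGD with low-discrepancy sequences of transformations, and \citet{KOS} study weighted augmentation in least-squares problems. We know of no earlier minimax result for nonconvex augmented optimization under kernel assumptions.

Our algorithm uses the recursive differences of \citet{SARAH} and \citet{SPIDER}. Tree-shaped schedules for such differences appear in \citet{Arora} and \citet{Chen}. Improving Monte Carlo by subtracting a fitted function is classical \citep{Novak,OGC}. Our version fits it online, using the loss bounds of \citet{CLW} and \citet{KWH}. The exponent $5/2$ also arises, with dimension-dependent factors, from quantum mean estimation \citep{SZ}.

Our lower bound builds on the chain construction of \citet{CDHS} and the smooth noise gates of \citet{ACDFSW}. The closest earlier result is that of \citet{PTJ}, who settle unstructured finite sums with individually smooth components by hiding each direction weakly in all components. We borrow this idea and show that it works with any noise covariance, in particular a least favorable one. The use of Gaussian priors for integration is standard \citep{TWW}, and Lemma~\ref{lem:square} is the rank argument behind the inequality of \citet{Vyb}.

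\subsection{Notation}

A \emph{profile} is a function $u\colon G\to\R^p$. We write $\bar u$ for its mean, $u^\circ=u-\bar u$, and $\|u\|_2^2=|G|^{-1}\sum_g\|u(g)\|^2$. It is \emph{centered} if $\bar u=0$. An \emph{$m$-point rule} is a vector $\omega\in\R^G$ with at most $m$ nonzero entries and $\sum_g\omega_g=1$. It acts by $\omega(u)=\sum_g\omega_gu(g)$. The unadorned norm is Euclidean for vectors and the operator norm for matrices. The left regular representation is $\lambda(a)e_g=e_{ag}$, and $1$ denotes the identity of $G$. Finally, $\Lambda\coloneqq\log(2+L\Delta/\epsilon^2)$.

\section{Problem Statement}

In one \emph{evaluation}, an algorithm selects $\theta\in\R^p$ and $g\in G$ and receives $\ell_i(g\cdot x_i;\theta)$ and its gradient for all $i$. As in \citet{TW}, each transformation is thus applied to the full data set; Corollary~\ref{cor:single} treats single samples. Algorithms may be adaptive and randomized, and all other computation is free. The goal is an output $\widehat\theta$ with
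\begin{equation}
\E\|\nabla F(\widehat\theta)\|\le\epsilon.
\label{eq:goal}
\end{equation}
Bounds must hold in every dimension $p$. The \emph{gradient profile} at $\theta$ is $h_\theta(g)\coloneqq\nabla r_g(\theta)$, so that $\bar h_\theta=\nabla F(\theta)$.

\section{Main Results}

All our upper bounds use Algorithm~\ref{alg}. Each time $t$ is either a \emph{root} or has a fixed \emph{parent} $t^-<t$. The routine $\mathrm{Est}_t$ estimates the mean of a profile from a few of its values, using fresh randomness.

\begin{algorithm}[ht]
\caption{Descent with Sparse Gradient Tracking}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE Initial point $\theta_0$, parents $t^-$, estimators $\mathrm{Est}_t$
\STATE Let $T=2^J$ be the least power of two with $T\ge8L\Delta/\epsilon^2$
\FOR{$t=0,\dots,T-1$}
\STATE $v_t=\mathrm{Est}_t(h_{\theta_t})$ if $t$ is a root, and $v_t=v_{t^-}+\mathrm{Est}_t(h_{\theta_t}-h_{\theta_{t^-}})$ otherwise
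\STATE $\theta_{t+1}=\theta_t-\frac{\epsilon}{2L}\,v_t/\|v_t\|$, where $0/0=0$
\ENDFOR
\RETURN one of $\theta_0,\dots,\theta_{T-1}$, uniformly at random
\end{algorithmic}
\end{algorithm}

\subsection{Structural assumptions}

The first setting collects the hypotheses of \citet{TW}, with parameter domain $\R^p$.

\begin{assumption}[Invariant gradient RKHS]
\label{ass:TW}
Each $\ell_i(g\cdot x_i;\cdot)$ is $L$-smooth, and $r_g(\theta_0)-\inf r_g\le\Delta$ for all $g$. The functions $h_{i,\theta}=\nabla_\theta\ell_i(\cdot\,;\theta)$ belong to an RKHS $\cH$ of maps $\mathcal X\to\R^p$, with matrix-valued kernel $K$, on which $G$ acts unitarily by translation. Moreover,
\[
\sup_x\|h(x)\|\le C_\cH\|h\|_\cH\quad(h\in\cH),
\qquad
\sup_\theta\frac1n\sum_{i=1}^n\|h_{i,\theta}\|_\cH\le B_\cH.
\]
We set $R\coloneqq C_\cH B_\cH$.
\end{assumption}

The second setting fixes one scalar kernel on the group. Let $k\in\R^{G\times G}$ be positive semidefinite and \emph{invariant}, meaning $k(ag,ag')=k(g,g')$. For a profile $u$ with coordinates $u_1,\dots,u_p\in\R^G$, put $\|u\|_k^2=\sum_ju_j^\top k^+u_j$, where $k^+$ is the pseudoinverse. The norm is infinite if some $u_j$ is outside the range of $k$.

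\begin{assumption}[Fixed scalar kernel]
\label{ass:k}
Each $r_g$ is $L$-smooth, $F(\theta_0)-\inf F\le\Delta$, and for all $\theta,\theta'$,
\[
\|h_\theta^\circ\|_k\le B,\qquad\|h_\theta^\circ-h_{\theta'}^\circ\|_k\le M\|\theta-\theta'\|.
\]
Here $B<\infty$, and $M=\infty$ means that the last condition is dropped.
\end{assumption}

For instance, if $K=K_0I_p$ with $K_0$ scalar, take $k(g,g')=\frac1n\sum_iK_0(g\cdot x_i,g'\cdot x_i)$. Then $\|h^\circ_\theta\|_k^2\le\frac1n\sum_i\|h_{i,\theta}\|_\cH^2$.

\subsection{The complexity of each group and kernel}

Let $\sQ(\epsilon)$ be the least number of evaluations with which some algorithm achieves \eqref{eq:goal} on every problem satisfying Assumption~\ref{ass:k}. For $\rho\in(0,\infty]$, let $\cU(\rho)$ consist of the centered profiles, of any dimension, with
\[
\|u\|_2\le L\rho,\qquad\|u\|_k\le\min\{B,M\rho\}.
\]
Define
\begin{equation}
\se(m,\rho)\coloneqq\sup_{u\in\cU(\rho)}\ \inf_{m\text{-point }\omega}\|\omega(u)\|,
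\qquad
\sN(\epsilon,\rho)\coloneqq\min\{m\ge1:\se(m,\rho)\le\epsilon\},
\end{equation}
and
\begin{equation}
\sP(\epsilon)\coloneqq\sN(\epsilon,\infty)+\frac\Delta\epsilon\sup_{\rho\ge\epsilon/L}\frac{\sN(\epsilon,\rho)}{\rho}.
\end{equation}
These quantities involve neither an algorithm nor an objective. The number $\sN(\epsilon,\rho)$ is at most $|G|$ and is nondecreasing in $\rho$.

\begin{theorem}[Gradient complexity of augmentation]
\label{thm:main}
There are absolute constants $c,C>0$ such that, for every finite group $G$, every invariant kernel $k$, all $B,M,L,\Delta>0$ and all $0<\epsilon\le c\sqrt{L\Delta}$,
\begin{equation}
c\,\sP(\epsilon)\le\sQ(\epsilon)\le C\Lambda^2\,\sP(\epsilon).
\label{eq:main}
\end{equation}
In addition,
\begin{equation}
\sQ(\epsilon)\le C\Bigl(\sN(\epsilon,\infty)+\frac{L\Delta}{\epsilon^2}\sqrt{\sN(\epsilon,\infty)}\Bigr).
\label{eq:sqrt}
\end{equation}
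\end{theorem}

In the following two cases the bounds match without a logarithm.

\begin{corollary}[Translations and sign flips]
\label{cor:examples}
Let $M=\infty$, and let $\epsilon$ be sufficiently small.
\begin{enumerate}
\item[(a)] Let $G=(\mathbb Z/3^a\mathbb Z)^d$, with $a$ sufficiently large given $\epsilon$. Use the Sobolev norm $\|u\|_k^2=\sum_\xi(1+|\xi|_\infty)^{2s}\|\widehat u(\xi)\|^2$, where $s>0$ and $\sum_\xi\|\widehat u(\xi)\|^2=\|u\|_2^2$. Then
\[
\sQ(\epsilon)=\Theta_{d,s}\Bigl(\frac{L\Delta}{\epsilon^2}\Bigl(\frac B\epsilon\Bigr)^{d/(2s+d)}\Bigr).
\]
\item[(b)] Let $G=\{\pm1\}^d$, and let the range of $k$ be the polynomials of degree at most $2t$, where $2t\le d$. Then $\sQ(\epsilon)=\Theta_t(d^{t/2}L\Delta/\epsilon^2)$.
\end{enumerate}
\end{corollary}

In (b), the group has $2^d$ elements, yet augmentation multiplies the cost only by the fourth root of the number of features.

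\subsection{The optimal rate for bounded kernels}

We now allow arbitrary matrix-valued kernels. Independent samples estimate an average with error $m^{-1/2}$. Using the kernel squares this rate.

\begin{proposition}[Fast group averaging]
\label{prop:quad}
Let $\cH$ be as in Assumption~\ref{ass:TW}, with $K$ known. There is an estimator that reads $f_1,\dots,f_n\in\cH$ at the points $g\cdot x_i$ for $m$ uniform elements $g$, is unbiased for the mean of $g\mapsto\frac1n\sum_if_i(g\cdot x_i)$, and has root mean square error at most
\[
\frac{C_\cH}{m}\cdot\frac1n\sum_{i=1}^n\|f_i\|_\cH.
\]
\end{proposition}

\begin{theorem}[The exponent $5/2$]
\label{thm:rate}
Consider problems satisfying Assumption~\ref{ass:TW}, with $K$ known.
\begin{enumerate}
\item[(a)] For every $G$, every $K$ and $\epsilon\le\min\{R,\sqrt{L\Delta}\}$, Algorithm~\ref{alg} achieves \eqref{eq:goal} with
\[
\mathcal O\Bigl(\frac R\epsilon+\frac{L\Delta\sqrt R}{\epsilon^{5/2}}\Bigr)\quad\text{evaluations.}
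\]
\item[(b)] Let $\epsilon\le\epsilon_0(L,\Delta,R)$, and suppose $G$ has a subgroup of index in $[R/\epsilon,2R/\epsilon]$. Then there are an action of $G$ and a kernel $K$ for which every algorithm needs $\Omega(L\Delta\sqrt R\,\epsilon^{-5/2})$ evaluations.
\end{enumerate}
The implied constants are absolute.
\end{theorem}

The subgroup condition holds, for example, for $\{\pm1\}^d$ whenever $2^d\ge R/\epsilon$.

\begin{remark}[Keeping the one-shot sample]
The proof of (a) works for the uniform distribution on any multiset $S\subseteq G$. By \citet[Theorem~3.3]{TW}, a random $S$ of size $\mathcal O(R^2\epsilon^{-2}\log(2|G|/\delta))$ approximates $\nabla F$ uniformly to within $\epsilon/2$, with probability $1-\delta$. Running (a) on this $S$ therefore retains their bound on the number of transformations drawn. It also requires averaging the kernel only over $S$.
\end{remark}

\begin{corollary}[Single-sample gradients]
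\label{cor:single}
Suppose in addition that $\frac1n\sum_i\|h_{i,\theta}\|_\cH^2\le B_\cH^2$, and charge separately for each $\ell_i(g\cdot x_i;\theta)$ and its gradient. For $\epsilon\le\epsilon_0(L,\Delta,R,n)$, the optimal cost in the worst case over $G$ and known $K$ is $\Theta(n^{1/4}L\Delta\sqrt R\,\epsilon^{-5/2})$.
\end{corollary}

\subsection{Augmentation at the unaugmented rate}

Assumption~\ref{ass:TW} measures the size of the gradients in $\cH$ but their smoothness only pointwise. Measuring both in $\cH$ removes the remaining factor $\epsilon^{-1/2}$.

\begin{theorem}[RKHS smoothness]
\label{thm:free}
Suppose Assumption~\ref{ass:TW} holds with $K$ known, and that
\[
\frac{C_\cH}{n}\sum_{i=1}^n\|h_{i,\theta}-h_{i,\theta'}\|_\cH\le L\|\theta-\theta'\|\qquad\text{for all }\theta,\theta'.
\]
For $\epsilon\le\min\{R,\sqrt{L\Delta}\}$, Algorithm~\ref{alg} achieves \eqref{eq:goal} with $\mathcal O(\Lambda^{1/2}R/\epsilon+\Lambda^{3/2}L\Delta/\epsilon^2)$ evaluations.
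\end{theorem}

\subsection{Unknown kernels}

One-shot augmentation uses the kernel only in its analysis. For scalar kernels, invariance lets our method dispense with it as well. For matrix-valued kernels, no method can beat $\epsilon^{-3}$ without it.

\begin{theorem}[The value of knowing the kernel]
\label{thm:unknown}
Suppose the algorithm knows the constants in Assumption~\ref{ass:TW}, but not $K$.
\begin{enumerate}
\item[(a)] If $K=K_0I_p$ for a scalar kernel $K_0$, then Proposition~\ref{prop:quad} and Theorems~\ref{thm:rate}(a) and~\ref{thm:free} hold with $C_\cH$ replaced throughout by $C_\cH\sqrt{e(1+2\log|G|)}$.
\item[(b)] Let $\epsilon\le\epsilon_0(L,\Delta,R)$, and let $G$ be any group of order at least $R^2/\epsilon^2$, acting on itself. An algorithm that achieves \eqref{eq:goal} for all matrix-valued kernels needs $\Omega(L\Delta\min\{R,\sqrt{L\Delta}\}\,\epsilon^{-3})$ evaluations.
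\end{enumerate}
\end{theorem}

\section{Proof Sketch}

The error of a rule on a centered profile is $\|\omega(u)\|^2=\omega^\top\Sigma\,\omega$, where $\Sigma$ is the Gram matrix of the vectors $u(g)$. Because the dimension is unrestricted, the admissible Gram matrices form a convex set. The minimax theorem then produces two objects. One is a random rule that does not see $u$ and still has error about $\se(m,\rho)$. The other is a covariance $\Sigma$ on which no rule does better. Averaging over translations makes the rule unbiased and the covariance invariant.

For the upper bound, we apply the random rules to gradient differences at dyadic distances. A difference at distance $\rho$ costs about $\sN(\epsilon,\rho)$ and is needed once per length $\rho$ of the path. Each gradient estimate combines only logarithmically many differences.

For the lower bound, we build a chain of about $\Delta/(\epsilon\rho)$ stages, each of length $\rho$. Passing a stage requires finding a hidden direction. An evaluation at $g$ shows that direction only through Gaussian noise whose covariance across $G$ is $\Sigma$. By the choice of $\Sigma$, it takes on the order of $\sN(\epsilon,\rho)$ evaluations to find it. The noise is switched on over a distance $\rho$, one stage at a time, so the constraints defining $\cU(\rho)$ are the ones needed for Assumption~\ref{ass:k}.

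For bounded kernels, one gradient costs $R/\epsilon$ evaluations by Proposition~\ref{prop:quad}. A difference at distance $\rho$ costs at most about $(L\rho/\epsilon)^2$ by plain sampling. The two costs meet at $\rho=\sqrt{R\epsilon}/L$, which gives the exponent $5/2$.

\section{Conclusion}

The gradient complexity of augmented training is governed by sparse approximation of a single group average. Under a bounded invariant kernel, every group is at most as costly as an unstructured sum of about $R/\epsilon$ terms, and some groups are that costly.

Our results count gradient evaluations and not arithmetic. The estimator in Proposition~\ref{prop:quad} is explicit, but the rules in Theorem~\ref{thm:main} come from a minimax argument, and Theorem~\ref{thm:unknown}(a) uses matrices with $|G|$ columns. The lower bounds require high parameter dimension. Efficient optimal rules for general kernels, and the factor $\Lambda^2$ in \eqref{eq:main}, remain open.

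\appendix
\section{Proofs and Technical Background}

We first prove the duality, then the upper bounds, and then the general lower bound and its applications.

\subsection{Duality for sparse group averages}

\begin{lemma}[Random rules and least favorable covariances]
\label{lem:dual}
Fix $m\ge1$ and $\rho\in(0,\infty]$.
\begin{enumerate}
\item[(i)] Some $u\in\cU(\rho)$ has an invariant Gram matrix $\Sigma$ with $\omega^\top\Sigma\omega\ge\se(m,\rho)^2$ for every $m$-point rule. Its diagonal entries are at most $L^2\rho^2$.
\item[(ii)] For every $\tau>\se(m,\rho)^2$, there is a random $m$-point rule with $\E\,\omega(u)=\bar u$ for all $u$, and $\E\|\omega(u)-\bar u\|^2\le\tau$ whenever $u^\circ\in\cU(\rho)$.
\item[(iii)] For every integer $A\ge1$, we have $\sN(\epsilon,\rho)\le A^2\,\sN(A\epsilon,\rho)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Gram matrices of profiles in $\cU(\rho)$ are exactly the matrices $\Sigma\succeq0$ with
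\[
\Sigma\mathbf 1=0,\quad\operatorname{range}\Sigma\subseteq\operatorname{range}k,\quad
\tr\Sigma\le|G|L^2\rho^2,\quad\tr(k^+\Sigma)\le\min\{B,M\rho\}^2.
\]
They form a compact convex set $\mathcal S$, preserved by conjugation with each $\lambda(a)$. The function $\Sigma\mapsto\inf_\omega\omega^\top\Sigma\omega$ is concave, upper semicontinuous, and unchanged by these conjugations. It attains its supremum $\se(m,\rho)^2$ on $\mathcal S$, and averaging a maximizer over $G$ gives an invariant maximizer. An invariant matrix has constant diagonal. This proves (i).

Let $\mathcal W$ be the convex hull of the matrices $\omega\omega^\top$. For a bilinear function on two convex sets, one of them compact, the infimum and supremum commute \citep{Sion}. Hence
\[
\inf_{X\in\mathcal W}\max_{\Sigma\in\mathcal S}\tr(X\Sigma)=\max_{\Sigma\in\mathcal S}\inf_{X\in\mathcal W}\tr(X\Sigma)=\se(m,\rho)^2.
\]
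So some random rule satisfies $\E\|\omega(u)\|^2\le\tau$ on $\cU(\rho)$. Replace it by $\lambda(a)\omega$, with $a$ uniform and independent. The bound persists because $\cU(\rho)$ is invariant, and the rule becomes unbiased. Since $\omega(u)-\bar u=\omega(u^\circ)$, this proves (ii).

The average of $A^2$ independent copies is an $A^2m$-point rule with mean square error at most $\tau/A^2$. For each $u$, some realization does at least this well. Thus $\se(A^2m,\rho)\le\se(m,\rho)/A$, which gives (iii).
\end{proof}

\subsection{Averaging with an online control variate}

\begin{lemma}
\label{lem:online}
Let $\mathcal E$ be a Hilbert space with a second norm $|\cdot|$ such that $\Psi=\frac12|\cdot|^2$ is differentiable. Let $Z_g\colon\R^p\to\mathcal E$ be known linear maps such that, for all $X$, $g$ and $\zeta$,
\begin{equation}
\Psi(X+Z_g\zeta)\le\Psi(X)+\langle\nabla\Psi(X),Z_g\zeta\rangle+\tfrac\beta2\|\zeta\|^2.
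\label{eq:psi}
\end{equation}
Suppose $u(g)=Z_g^*W$, where $\langle W,X\rangle\le\alpha|X|$ for all $X$. Then $m$ uniform samples of $u$ give an unbiased estimator of $\bar u$ with mean square error at most $\beta\alpha^2/m^2$.
\end{lemma}

\begin{proof}
Start with $X_1=0$. For $j=1,\dots,m$, draw $g_j$ and set
\[
u_j(g)=\beta^{-1}Z_g^*\nabla\Psi(X_j),\qquad\zeta_j=u(g_j)-u_j(g_j),\qquad X_{j+1}=X_j+Z_{g_j}\zeta_j.
\]
The estimator is $\widehat u=\frac1m\sum_j(\zeta_j+\bar u_j)$. Computing $\bar u_j$ needs no further values of $u$. By \eqref{eq:psi},
\[
\Psi(X_{j+1})-\Psi(X_j)\le\beta\langle u_j(g_j),\zeta_j\rangle+\tfrac\beta2\|\zeta_j\|^2
=\beta\langle W,Z_{g_j}\zeta_j\rangle-\tfrac\beta2\|\zeta_j\|^2.
\]
Summing gives
\[
\tfrac\beta2\sum_j\|\zeta_j\|^2\le\beta\alpha|X_{m+1}|-\tfrac12|X_{m+1}|^2\le\tfrac12\beta^2\alpha^2.
\]
Given the past, $\zeta_j$ has mean $\bar u-\bar u_j$. So $\widehat u-\bar u$ is an average of martingale differences, and $\E\|\widehat u-\bar u\|^2\le m^{-2}\sum_j\E\|\zeta_j\|^2\le\beta\alpha^2/m^2$.
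\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:quad}]
Fix $i$. Take $\mathcal E=\cH$ with its own norm, $W=f_i$, and $Z_g\zeta=K(\cdot,g\cdot x_i)\zeta$. The adjoint $Z_g^*$ is evaluation at $g\cdot x_i$, so $\|Z_g\|\le C_\cH$ and \eqref{eq:psi} holds with $\beta=C_\cH^2$. Lemma~\ref{lem:online} gives error $C_\cH\|f_i\|_\cH/m$. Use the same $g_1,\dots,g_m$ for all $i$, average, and apply Minkowski's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}(a)]
The proofs of Theorems~\ref{thm:rate}(a) and~\ref{thm:free} below use $K$ only through Proposition~\ref{prop:quad}, so it suffices to extend that proposition.

Fix $x\in\mathcal X$ and $f\in\cH$. By unitarity, the matrix $k(g,g')=K_0(g\cdot x,g'\cdot x)$ commutes with every $\lambda(a)$, and hence so does $k^{1/2}$. Put $\xi=k^{1/2}e_1$. Then $\|\xi\|\le C_\cH$ and $k^{1/2}e_g=\lambda(g)\xi$. The coordinates of $g\mapsto f(g\cdot x)$ have the form $k^{1/2}v_1,\dots,k^{1/2}v_p$ with $\sum_j\|v_j\|^2\le\|f\|_\cH^2$. Stack the $v_j$ into a vector $v$.

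Let $\mathcal E$ be the space of $p|G|\times|G|$ matrices, and let $|\cdot|$ be the Schatten norm of order $\nu=2+2\log|G|$. Set
\[
Z_g\zeta=\zeta\otimes\lambda(g),\qquad W=v\xi^\top.
\]
The maps $Z_g$ do not depend on the kernel. We have $\langle W,Z_g\zeta\rangle=\sum_j\zeta_jv_j^\top\lambda(g)\xi=\langle\zeta,f(g\cdot x)\rangle$ and $\langle W,X\rangle\le C_\cH\|f\|_\cH|X|$.

For $\nu\ge2$, the Schatten norm satisfies $\frac12(|X+Y|^2+|X-Y|^2)\le|X|^2+(\nu-1)|Y|^2$ \citep{BCL}. Thus $t\mapsto\Psi(X+tY)-\frac{\nu-1}2t^2|Y|^2$ is concave and lies below its tangent at $0$. Since $|Z_g\zeta|^2=|G|^{2/\nu}\|\zeta\|^2\le e\|\zeta\|^2$, condition \eqref{eq:psi} holds with $\beta=e(\nu-1)$. Apply Lemma~\ref{lem:online} to each sample as before.
\end{proof}

\subsection{Upper bounds}
\label{app:upper}

\begin{lemma}[Tracking gives stationarity]
\label{lem:track}
Suppose that, given the past, each $\mathrm{Est}_t$ is unbiased with mean square error at most a constant $\sigma_t^2$. Suppose also that these constants sum to at most $\epsilon^2/16$ along the path from any time to its root. Then Algorithm~\ref{alg} achieves \eqref{eq:goal}.
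\end{lemma}

\begin{proof}
The error $\delta_t=v_t-\nabla F(\theta_t)$ is the sum of the estimation errors along that path. They are martingale differences, so $\E\|\delta_t\|\le\epsilon/4$. With $\eta=\epsilon/(2L)$, smoothness gives
\[
F(\theta_{t+1})\le F(\theta_t)-\eta\|\nabla F(\theta_t)\|+2\eta\|\delta_t\|+\tfrac12L\eta^2,
\]
including when $v_t=0$. Summing yields $\E\|\nabla F(\widehat\theta)\|\le\Delta/(\eta T)+\epsilon/2+\epsilon/4\le\epsilon$.
\end{proof}

\paragraph{Two-level schedule.}
Suppose $m$ evaluations give an unbiased estimate of $\nabla F(\theta)$ with mean square error at most $\epsilon^2/32$. Put $q=\lceil\sqrt m\rceil$. Let the multiples of $q$ be roots, and let $t^-=t-1$ otherwise. At the other times, average the difference over $8q$ uniform elements. This has mean square error at most $(\epsilon/2)^2/(8q)=\epsilon^2/(32q)$. Lemma~\ref{lem:track} applies, and the cost is at most
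\begin{equation}
m\lceil T/q\rceil+16qT=\mathcal O\bigl(m+\sqrt m\,L\Delta/\epsilon^2\bigr).
\label{eq:two}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(a) and of \eqref{eq:sqrt}]
For the former, use \eqref{eq:two} and Proposition~\ref{prop:quad} with $m=\lceil6R/\epsilon\rceil$. For the latter, average $64$ independent $\sN(\epsilon,\infty)$-point rules from Lemma~\ref{lem:dual}(ii), with $\tau=2\epsilon^2$.
\end{proof}

\paragraph{Dyadic schedule.}
Let $0$ be the only root. Say that $t\ge1$ has \emph{level} $j$ if $2^j$ is the largest power of two dividing it, and put $t^-=t-2^j$. There are $T/2^{j+1}$ times of level $j$, for $0\le j<J$, and at such times $\|\theta_t-\theta_{t^-}\|\le2^{j-1}\epsilon/L$. Each path contains at most $J+1=\mathcal O(\Lambda)$ times. So it suffices that every estimator have mean square error at most $\epsilon^2/(16(J+1))$. If the root uses $m_*$ group elements and level $j$ uses $m_j$, the cost is
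\begin{equation}
m_*+T\sum_{j<J}2^{-j}m_j.
\label{eq:dyadic}
\end{equation}

\begin{proof}[Proof of the upper bound in \eqref{eq:main}]
Let $\rho_j=2^j\epsilon/L$. At level $j$, half the centered difference lies in $\cU(\rho_j)$. By Lemma~\ref{lem:dual}(ii), an unbiased rule with $\sN(\epsilon,\rho_j)$ points has mean square error at most $8\epsilon^2$ on the difference. Averaging independent copies, we may take
\[
m_j=128(J+1)\sN(\epsilon,\rho_j),\qquad m_*=128(J+1)\sN(\epsilon,\infty).
\]
Since $2^{-j}T\le16\Delta/(\epsilon\rho_j)$, the cost \eqref{eq:dyadic} is $\mathcal O(\Lambda^2\sP(\epsilon))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
At level $j$, Proposition~\ref{prop:quad} gives error at most $2^{j-1}\epsilon/m_j$. Take $m_j=\lceil2^{j+1}\sqrt{J+1}\rceil$ and $m_*=\lceil4\sqrt{J+1}\,R/\epsilon\rceil$ in \eqref{eq:dyadic}.
\end{proof}

\subsection{Hiding a direction}

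A \emph{Gaussian profile with covariance $\Sigma$} is a random $y\colon G\to\R^D$ whose $D$ coordinates are independent $\mathcal N(0,\Sigma/D)$ vectors. Its Gram matrix tends to $\Sigma$ in probability as $D\to\infty$. Below, ``with high probability'' refers to this limit, with all other parameters fixed.

\begin{lemma}
\label{lem:hide}
Let $m\ge0$, and suppose $\omega^\top\Sigma'\omega\ge10^4$ for all $m$-point rules (there are none if $m=0$). Let $\mu\sim\mathcal N(0,I_D/D)$, and let $y$ be an independent Gaussian profile with covariance $\Sigma'$. A procedure with side information independent of $(\mu,y)$ adaptively reads $\mu+y(g)$ at no more than $m$ elements, and outputs $w$ with $\|w\|\le1$. Then $|\langle\mu,w\rangle|<1/16$ with high probability, uniformly over procedures.
\end{lemma}

\begin{proof}
Condition on the side information, and fix a sequence $S$ of at most $m$ elements. The conditional mean of $\mu$ given the values at $S$ is $\widehat\mu=\sum_gb_g(\mu+y(g))$, where $b\in\R^G$ is supported on $S$ and does not depend on $D$. Put $\alpha=\sum_gb_g$. Then
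\[
\alpha=\E\langle\widehat\mu,\mu\rangle=\E\|\widehat\mu\|^2=\alpha^2+b^\top\Sigma'b.
\]
If $\alpha\ne0$, then $b/\alpha$ is an $m$-point rule, so $\alpha\ge10^4\alpha^2$. In all cases $\alpha\le10^{-4}$, and the law of large numbers gives $\|\widehat\mu\|<1/32$ with high probability.

When the procedure reads the sequence $S$, its output equals a function $w_S$ of the values at $S$, with $\|w_S\|\le1$. The residual $\mu-\widehat\mu$ is independent of these values and has covariance at most $I_D/D$. Hence $|\langle\mu-\widehat\mu,w_S\rangle|<1/32$ except with probability at most $1024/D$. Take a union bound over the finitely many $S$.
\end{proof}

\subsection{A chain with one noisy stage}

In the rest of the appendix, $T$ is the number of stages. Fix a smooth nondecreasing $\psi\colon\R\to[0,1]$ that equals $0$ on $(-\infty,\frac18]$ and $1$ on $[\frac14,\infty)$. Let $\varphi(v)=v/\sqrt{1+\|v\|^2}$ on $\R^D$. Given $\mu_1,\dots,\mu_T\in\R^D$ and $w=(w_1,\dots,w_T)\in\R^{TD}$, put $z_0=1$ and $z_t=\langle\mu_t,\varphi(w_t)\rangle$. Define
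\begin{align}
\Phi(w)&=\sum_{t=1}^T\Bigl[\sqrt{1+\|w_t\|^2}-\psi(z_{t-1})(2+z_t)\Bigr],\\
a_t(w)&=\psi(z_{t-1})\bigl[1-\psi(64q_t)\bigr],\qquad q_t=\sum_{s\ge t}\bigl(z_s-\tfrac1{16}\bigr)_+^2.
\end{align}
Let $E_t(w)\colon\R^D\to\R^{TD}$ be the linear map $y\mapsto\nabla_w\bigl[a_t(w)\langle y,\varphi(w_t)\rangle\bigr]$.

\begin{lemma}
\label{lem:chain}
There is an absolute integer $c_0\ge1$ such that the following hold whenever all $\|\mu_t\|\in[0.9,1.1]$.
\begin{enumerate}
\item[(i)] $\Phi$ is $c_0$-smooth, $\|\nabla\Phi\|\le c_0\sqrt T$, and $\Phi(0)-\inf\Phi\le4T$.
\item[(ii)] $\|\nabla a_t\|\le c_0$, $\|E_t\|\le c_0$, and $E_t$ is $c_0$-Lipschitz. At each $w$, at most one $a_t$ is nonzero, and $E_t=0$ wherever $a_t=0$.
\item[(iii)] If $z_T<\frac14$, then $\|\nabla\Phi(w)\|\ge\frac1{10}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Jacobian of $\varphi$ is $\varphi'=s(I-\varphi\varphi^\top)$, where $s=(1+\|v\|^2)^{-1/2}=\sqrt{1-\|\varphi\|^2}$. It has norm at most $1$ and is $3$-Lipschitz. The map $w\mapsto(z_1,\dots,z_T)$ takes values in $[-1.1,1.1]^T$. Its Jacobian is block diagonal, so it is bounded and Lipschitz with absolute constants.

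(i) The $t$th block of $\nabla\Phi$ is
\begin{equation}
\varphi(w_t)-\gamma_t\,\varphi'(w_t)\mu_t,\qquad\gamma_t=\psi(z_{t-1})+\psi'(z_t)(2+z_{t+1}),
\label{eq:block}
\end{equation}
where the last term is absent for $t=T$. This block is a bounded Lipschitz function of $(w_{t-1},w_t,w_{t+1})$. Summing squares over $t$ gives the first two claims. For the third, $\Phi(0)\le T$ and $\Phi\ge T-3.1T$.

(ii) As a function of $z$, $q_t$ has a $2$-Lipschitz gradient of norm $2\sqrt{q_t}$, and $\psi(64q_t)$ is constant where $q_t\ge1/256$. Hence $a_t$ has a bounded Lipschitz gradient in $z$, and therefore in $w$, with absolute constants. Writing $\iota_t$ for the inclusion of the $t$th block,
\begin{equation}
E_t(w)y=a_t\,\iota_t\varphi'(w_t)y+\langle\varphi(w_t),y\rangle\nabla a_t,
\label{eq:E}
\end{equation}
so $E_t$ is bounded and Lipschitz. If $a_t\ne0$, then $z_{t-1}>\frac18$ and $z_s<\frac18$ for all $s\ge t$. This determines $t$. Since $a_t\ge0$, its gradient vanishes wherever $a_t$ does, and so does $E_t$.

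(iii) Take the first $t$ with $z_t<\frac14$. Then $\psi(z_{t-1})=1$, so $\gamma_t\ge1$. Dropping the index, the block \eqref{eq:block} equals $v=\varphi-\tau(I-\varphi\varphi^\top)\mu$ with $\tau=\gamma s\ge s$. If $\tau\le\frac12$, then $\|\varphi\|\ge\sqrt3/2$ and $\|v\|\ge\sqrt3/2-0.55>0.1$. If $\tau>\frac12$, then
\[
-\langle v,\mu\rangle=\tau(\|\mu\|^2-z^2)-z\ge\tfrac12(0.81-z^2)-z\ge0.12.
\]
The last inequality holds at $z=-1.1$ and $z=\frac14$, and between them by concavity. Thus $\|v\|\ge0.12/1.1>0.1$.
\end{proof}

Set $A=2\cdot10^4c_0$. Given $\rho$, $T$ and $\Sigma\succeq0$ with $\Sigma\mathbf1=0$, draw independent $\mu_t\sim\mathcal N(0,I_D/D)$ and Gaussian profiles $y_t$ with covariance $\Sigma$. With $\theta_0=0$ and $w=\theta/\rho$, define
\begin{equation}
r_g(\theta)=20\epsilon\rho\Bigl[\Phi(w)-\frac1{200c_0\epsilon}\sum_{t=1}^Ta_t(w)\langle y_t(g),\varphi(w_t)\rangle\Bigr].
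\label{eq:hard}
\end{equation}
This is an augmentation problem on $\mathcal X=G$, with $x_i=1$ and $\ell_i(g;\theta)=r_g(\theta)$ for all $i$. The $y_t$ are centered, so
\begin{equation}
F(\theta)=20\epsilon\rho\,\Phi(w),\qquad h_\theta^\circ(g)=-\frac1{10c_0}\sum_tE_t(w)y_t(g).
\label{eq:profile}
\end{equation}

\begin{proposition}[Hard instances from a covariance]
\label{prop:hard}
Let $\rho\ge40c_0\epsilon/L$ and $m\ge0$. Suppose the diagonal of $\Sigma$ is at most $L^2\rho^2$, and $\omega^\top\Sigma\omega\ge A^2\epsilon^2$ for all $m$-point rules. Fix an algorithm making fewer than $T(m+1)$ evaluations. With high probability:
\begin{enumerate}
\item[(i)] Every $r_g$ is $L$-smooth, and
\[
F(0)-\inf F\le80\epsilon\rho T,\qquad\|\nabla F\|\le20c_0\epsilon\sqrt T,\qquad|r_g-F|\le L\rho^2/5.
\]
\item[(ii)] If $|u|$ denotes either $\max_g\|u(g)\|$ or $\|u\|_k$, then
\[
|h^\circ_\theta|\le\frac1{10}\max_t|y_t|,\qquad|h_\theta^\circ-h_{\theta'}^\circ|\le\frac{\|\theta-\theta'\|}{5\rho}\max_t|y_t|.
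\]
\item[(iii)] The output satisfies $\|\nabla F(\widehat\theta)\|\ge2\epsilon$.
\end{enumerate}
\end{proposition}

\begin{proof}
With high probability, all $\|\mu_t\|\in[0.9,1.1]$ and all $\|y_t(g)\|\le2L\rho$. Both norms in (ii) satisfy $|Eu|\le\|E\|\,|u|$ for a fixed matrix $E$. By Lemma~\ref{lem:chain}(ii), the sum in \eqref{eq:profile} has at most one nonzero term, and a difference of two such sums has at most two. This proves (ii).

It follows that $r_g-F$ is $(2L/5)$-smooth. The function $F$ has smoothness $20c_0\epsilon/\rho\le L/2$, so $r_g$ is $L$-smooth. The rest of (i) follows from Lemma~\ref{lem:chain} and \eqref{eq:hard}.

For (iii), let $O_t$ be the open set of $\theta$ for which $z_s<\frac1{16}$ for all $s\ge t$. On $O_t$ we have $\psi(z_{s-1})=0$ for $s>t$, and $a_t=\psi(z_{t-1})$. For $s<t$, we have $a_s=a_s^{(t)}$, where $a_s^{(t)}$ is defined by keeping only indices below $t$ in $q_s$. So on $O_t$ the bracket in \eqref{eq:hard} equals
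\begin{equation}
\begin{split}
\sum_{s=1}^T\sqrt{1+\|w_s\|^2}&-\sum_{s<t}\Bigl[\psi(z_{s-1})(2+z_s)+\frac{a_s^{(t)}\langle y_s(g),\varphi(w_s)\rangle}{200c_0\epsilon}\Bigr]\\
&-\psi(z_{t-1})\Bigl(2+\Bigl\langle\mu_t+\frac{y_t(g)}{200c_0\epsilon},\,\varphi(w_t)\Bigr\rangle\Bigr).
\end{split}
\label{eq:surrogate}
\end{equation}
This expression is defined for all $w$. It depends only on $(\mu_s,y_s)_{s<t}$ and on the vector $\mu_t+y_t(g)/(200c_0\epsilon)$.

Pad the algorithm so that it names exactly $T(m+1)$ points, the last being its output. Split them into $T$ phases of $m+1$ points. Consider a simulated run in which queries in phase $t$ are answered using \eqref{eq:surrogate}. A point of phase $t$ is then determined by the random seed, the earlier stages, and at most $m$ readings of $\mu_t+y_t(g)/(200c_0\epsilon)$. It is independent of the later stages.

Since $(A/(200c_0))^2=10^4$, Lemma~\ref{lem:hide} applies to $\varphi(w_s)$ for each $s\ge t$. By a union bound, with high probability every point of every phase $t$ lies in $O_t$. On this event all simulated values and gradients are the true ones, so by induction the true run coincides with the simulated run. Its output lies in $O_T$, and Lemma~\ref{lem:chain}(iii) gives $\|\nabla F(\widehat\theta)\|\ge2\epsilon$.
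\end{proof}

We use the proposition as follows. Suppose the random instance belongs to a given class with high probability. For large $D$, averaging gives a fixed instance in that class on which (iii) holds with probability greater than $1/2$. The algorithm then violates \eqref{eq:goal}.

\subsection{Proof of the main theorem}
\label{app:main}

The upper bounds were proved in Section~\ref{app:upper}. Choose $c$ so that the interval
\[
I=\bigl[40c_0\epsilon/L,\ \Delta/(80\epsilon)\bigr]
\]
is nonempty whenever $\epsilon\le c\sqrt{L\Delta}$.

\paragraph{Scales in $I$.}
Let $\rho\in I$, $T=\lfloor\Delta/(80\epsilon\rho)\rfloor$ and $m=\sN(A\epsilon,\rho)-1$. If $m\ge1$, then $\se(m,\rho)>A\epsilon$, and we take $\Sigma$ from Lemma~\ref{lem:dual}(i). If $m=0$, take $\Sigma=0$. Since $\|y_t\|_k^2\to\tr(k^+\Sigma)$, with high probability $\|y_t\|_k\le2\min\{B,M\rho\}$ for all $t$. Proposition~\ref{prop:hard} shows that \eqref{eq:hard} satisfies Assumption~\ref{ass:k}, and in fact that $\|h_\theta^\circ\|_k\le B/5$. With Lemma~\ref{lem:dual}(iii), we obtain
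\begin{equation}
\sQ(\epsilon)\ge T\,\sN(A\epsilon,\rho)\ge\frac1{160A^2}\cdot\frac\Delta\epsilon\cdot\frac{\sN(\epsilon,\rho)}\rho.
\label{eq:scale}
\end{equation}

\paragraph{The initial gradient.}
Choose $m$ and $\Sigma$ in the same way for $\rho=\infty$, draw $\mu$ and $y$ as before, and let
\[
r_g(\theta)=\frac L2\|\theta\|^2-3\epsilon\Bigl\langle\mu+\frac{y(g)}{200c_0\epsilon},\,\theta\Bigr\rangle.
\]
The centered profile does not depend on $\theta$. With high probability its $k$-norm is at most $B$, and the initial gap is $9\epsilon^2\|\mu\|^2/(2L)\le\Delta$. Given an algorithm with at most $m$ evaluations, apply Lemma~\ref{lem:hide} to $\widehat\theta/\|\widehat\theta\|$. With high probability,
\[
\|\nabla F(\widehat\theta)\|=\|L\widehat\theta-3\epsilon\mu\|\ge3\epsilon\sqrt{0.81-1/256}>2\epsilon.
\]
Hence $\sQ(\epsilon)\ge\sN(A\epsilon,\infty)\ge\sN(\epsilon,\infty)/A^2$.

\paragraph{Other scales.}
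If $\epsilon/L\le\rho<\min I$, then $\sN(\epsilon,\rho)/\rho$ is at most $40c_0$ times its value at $\min I$. If $\rho>\max I$, then $(\Delta/\epsilon)\sN(\epsilon,\rho)/\rho\le80\,\sN(\epsilon,\infty)$. Every term of $\sP(\epsilon)$ is thus $\mathcal O(\sQ(\epsilon))$. \qed

\subsection{Evaluating the bound}

\begin{lemma}[Products of features]
\label{lem:square}
Let $M=\infty$, and let $V\subseteq\R^G$ be a left-invariant subspace of dimension $\kappa$. Suppose $\|u\|_k\le\gamma\|u\|_2$ for every centered $u$ in the span of the products of two elements of $V$. Then for $0<\sigma\le B/\gamma$,
\[
\sN(\epsilon,\sigma/L)\ge\frac12\min\Bigl\{\kappa,\frac{\sigma^2}{\epsilon^2}\Bigr\}.
\]
Consequently, $\sP(\epsilon)\ge\frac{L\Delta}{2\epsilon^2}\min\{\sqrt\kappa,\,B/(\gamma\epsilon)\}$.
\end{lemma}

\begin{proof}
Let $v_1,\dots,v_\kappa$ be a basis of $V$ that is orthonormal for $\|\cdot\|_2$, and put $\phi_g=\kappa^{-1/2}(v_j(g))_j$. The norm of $\phi_g$ does not depend on the basis. By invariance it is constant in $g$, and hence equal to $1$. The mean of $\phi_g\phi_g^\top$ is $I/\kappa$.

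So the profile $u(g)=\sigma(\phi_g\phi_g^\top-I/\kappa)$, with the Frobenius norm, is centered and has $\|u\|_2\le\sigma$. Its coordinates lie in the span of products, which contains the constant $\sum_jv_j^2$. Thus $u\in\cU(\sigma/L)$.

For an $m$-point rule, $X=\sum_g\omega_g\phi_g\phi_g^\top$ has trace $1$ and rank at most $m$. Therefore
\[
\|\omega(u)\|^2=\sigma^2\bigl(\|X\|_F^2-1/\kappa\bigr)\ge\sigma^2(1/m-1/\kappa).
\]
This exceeds $\epsilon^2$ when $m<\frac12\min\{\kappa,\sigma^2/\epsilon^2\}$. For the last claim, take $\sigma=\min\{\epsilon\sqrt\kappa,B/\gamma\}$. If this is less than $\epsilon$, use $\sP(\epsilon)\ge L\Delta/\epsilon^2$ instead.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(b)]
Let $H$ have index $\kappa\in[R/\epsilon,2R/\epsilon]$, and put $k(g,g')=\mathbf 1\{gH=g'H\}$. The space $V$ of functions constant on left cosets is closed under products, and $\|u\|_k=\sqrt\kappa\|u\|_2$ on it. Take $B=R$, $\sigma=R/\sqrt\kappa$ and $\rho=\sigma/L$, so that $R\epsilon/2\le\sigma^2\le R\epsilon$. Lemma~\ref{lem:square} gives $\sN(\epsilon,\rho)\ge R/(4\epsilon)$.

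Use the construction of Section~\ref{app:main} with $\Delta/2$ in place of $\Delta$. For small $\epsilon$ we have $\rho\in I$, and \eqref{eq:scale} gives the lower bound $\Omega(L\Delta\sqrt R\,\epsilon^{-5/2})$ on these instances.

It remains to verify Assumption~\ref{ass:TW}. Let $K=\frac12C_\cH^2(1+k)I_p$. This kernel is invariant, is independent of the random instance, and has $K(g,g)=C_\cH^2I_p$. As $\epsilon\to0$, both $\epsilon^2T$ and $L\rho^2$ tend to zero. By Proposition~\ref{prop:hard}(i), for small $\epsilon$ every $r_g$ has gap at most $\Delta$, and $\|\nabla F\|\le R/2$. Finally,
\[
\|h_\theta\|_\cH\le\frac{\sqrt2}{C_\cH}\bigl(\|\nabla F(\theta)\|+\|h_\theta^\circ\|_k\bigr)\le\frac{\sqrt2}{C_\cH}\Bigl(\frac R2+\frac R5\Bigr)\le B_\cH.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:single}]
Run the estimator of Lemma~\ref{lem:online} independently for each sample, with $m'=\lceil6R/(\epsilon\sqrt n)\rceil$ points. The average has mean square error at most $R^2/(nm'^2)\le\epsilon^2/36$. Use the two-level schedule, sampling pairs $(i,g)$ between roots. Then \eqref{eq:two} with $m=nm'$ gives the upper bound.

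For the lower bound, take a subgroup of index $\kappa\in[R/(\epsilon\sqrt n),2R/(\epsilon\sqrt n)]$, with $k$ and $K$ as in the last proof. Apply that construction to the group $(\mathbb Z/n\mathbb Z)\times G$ with the kernel $n\mathbf1\{i=i'\}k(g,g')$, and set $\ell_i(g;\theta)=r_{(i,g)}(\theta)$. The squared norm of this kernel is $\frac1n\sum_i\|u(i,\cdot)\|_k^2$, so the last display holds in root mean square over $i$. Lemma~\ref{lem:square} applies with dimension $n\kappa$ and $\gamma=\sqrt\kappa$. For $\sigma=R/\sqrt\kappa$, it gives $\sN(\epsilon,\sigma/L)\ge\sqrt nR/(4\epsilon)$. Since $\sigma^2=\Theta(\sqrt nR\epsilon)$, the claim follows from \eqref{eq:scale}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
(a) Let $\nu$ be the least power of three with $2^{2s+1}B^2\nu^{-2s-d}\le\epsilon^2$, and assume $3^a\ge\nu$. Let $V$ be the real trigonometric polynomials with $|\xi|_\infty<\nu/2$. Lemma~\ref{lem:square} applies with $\kappa=\nu^d$ and $\gamma=\nu^s$. Both entries of its minimum have order $\nu^{d/2}$, which gives the lower bound.

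For the upper bound, let $u'$ be the component of $u$ orthogonal to $V$. Let $\mathcal Iu\in V$ interpolate $u$ on a uniformly random coset of the subgroup isomorphic to $(\mathbb Z/\nu\mathbb Z)^d$. By Parseval's identity, $\|\mathcal Iu'\|_2^2$ is the mean of $\|u'\|^2$ on that coset. Hence, for $u\in\cU(\infty)$,
\[
\E\|u-\mathcal Iu\|_2^2=\|u'\|_2^2+\E\|\mathcal Iu'\|_2^2=2\|u'\|_2^2\le2(\nu/2)^{-2s}B^2.
\]
Add to the mean of $\mathcal Iu$ the average of $u-\mathcal Iu$ at $\nu^d$ uniform points. This is a $2\nu^d$-point rule with mean square error at most $\epsilon^2$. So $\sN(\epsilon,\infty)\le2\nu^d$, and \eqref{eq:sqrt} applies.

(b) Apply Lemma~\ref{lem:square} to the polynomials of degree at most $t$, for which $\kappa=\Theta_t(d^t)$. For small $\epsilon$ the minimum is $\sqrt\kappa$. Conversely, $\{\pm1\}^d$ carries a $2t$-wise independent distribution with uniform marginals and support of size $\mathcal O_t(d^t)$ \citep{ABI}. It averages every polynomial of degree at most $2t$ exactly. So $\sN(\epsilon,\infty)=\mathcal O_t(d^t)$, and \eqref{eq:sqrt} applies.
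\end{proof}

\subsection{Unknown matrix-valued kernels}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}(b)]
Let
\[
\sigma=\min\{R/3,\sqrt{L\Delta}\},\quad\rho=\frac\sigma L,\quad
\Sigma=\sigma^2\Bigl(I-\frac{\mathbf 1\mathbf 1^\top}{|G|}\Bigr),\quad
m=\Bigl\lfloor\frac{\sigma^2}{2A^2\epsilon^2}\Bigr\rfloor,\quad
T=\Bigl\lfloor\frac{\Delta}{160\epsilon\rho}\Bigr\rfloor.
\]
Since $m\le|G|/2$, every $m$-point rule has $\omega^\top\Sigma\omega\ge\sigma^2/(2m)\ge A^2\epsilon^2$. For small $\epsilon$, Proposition~\ref{prop:hard} applies and gives the lower bound $T(m+1)=\Omega(L\Delta\sigma\epsilon^{-3})$. Each $r_g$ has gap at most $\Delta/2+2\sigma^2/(5L)\le\Delta$.

We now construct a space $\cH$ for this instance. It may depend on the $y_t$, because the algorithm does not see it. Define $Y_t\colon\R^G\to\R^D$ by $Y_te_g=y_t(g^{-1})/\sigma$. With high probability, all $\|Y_t\|\le2$. For $\chi=(b,\xi_1,\dots,\xi_T,W)$ in the Euclidean space $\R^p\oplus(\R^G)^T\oplus\R^{p\times G}$, put
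\[
f_\chi(g)=b+\sum_t\iota_tY_t\lambda(g^{-1})\xi_t+We_g.
\]
Then $\|f_\chi(g)\|\le3\|\chi\|$. Left translation by $a$ corresponds to the isometry $\xi_t\mapsto\lambda(a)\xi_t$, $W\mapsto W\lambda(a^{-1})$. So the norm $\|f\|_\cH=(3/C_\cH)\min\{\|\chi\|:f_\chi=f\}$ defines an RKHS with a unitary action and evaluation bound $C_\cH$.

By \eqref{eq:E} and the formula for $\varphi'$, we can write $E_t(w)y=\alpha\,\iota_ty+\langle\varphi(w_t),y\rangle v$, with $0\le\alpha\le1$ and $\|v\|\le2c_0$. Substitute $y=y_t(g)$. The first term is represented by $\xi_t=\alpha\sigma e_1$. The second is represented by a rank-one $W$ of Frobenius norm at most $\|v\|\,\sigma\|Y_t\|\le4c_0\sigma$. Only one $t$ contributes to \eqref{eq:profile}, so $h_\theta=f_\chi$ with
\[
\|\chi\|\le\|\nabla F(\theta)\|+\frac{(1+4c_0)\sigma}{10c_0}\le20c_0\epsilon\sqrt T+\frac R6.
\]
For small $\epsilon$ this is at most $R/3$. Thus $\|h_\theta\|_\cH\le B_\cH$, and Assumption~\ref{ass:TW} holds.
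\end{proof}

\end{document}
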